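# Exact finite- and fixed-time stabilization of unknown strict-feedforward systems under large unknown delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-invariant nonlinear strict-feedforward systems whose right-hand sides are unknown and may contain unknown constant state and input delays. Every state component is measured through its own unknown fast-varying delay. The delays may be large but have known bounds. For disturbance-free, locally Lipschitz systems that satisfy a controllability condition at the origin, a single controller of arbitrarily small amplitude achieves global finite-time stability, using only the dimensions and the delay bounds. If the Lipschitz and controllability conditions hold globally with known constants, a periodic controller achieves fixed-time input-to-state stability, however large the uncertainty is. We also determine the optimal settling time for small triangular uncertainty around a controllable nilpotent linear system in this form, of order $n$ and index $q\ge2$, with as many inputs as integrator chains. Over all deterministic causal controllers it equals $(n+2q+o(1))\tau_M$ as the measurement-delay bound $\tau_M$ grows. Finally, an arbitrarily small unknown smooth two-way coupling of two states of a linear plant rules out guaranteed finite-time convergence, even under a known constant delay.

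## I. Introduction

A delay in the feedback loop forces the controller to act before it sees the effect of its latest actions. Predictors fill this gap with a model of the plant and of the delay [4], [5]. Feedforward systems, the nonlinear counterpart of linear systems with nilpotent matrices, need less information. They admit saturated and low-gain designs [6], which extend to large input delays [7] and to uncertain plants [8], [9]. These designs give asymptotic convergence.

Exact convergence is harder to obtain. Sliding-mode controllers reach the origin in finite time despite uncertainty, but under a delay they guarantee only a neighborhood of it [10]. Time-varying delayed feedback reaches the origin in a fixed time [11], [12], using an exact model. Zhang, Fridman and Wang [1] showed that the delay itself need not be known. For a controllable linear system with $A^q=0$ and an unknown constant delay bounded by $h$, their act-and-wait controller (see [13]) stops the state by time $3qh$. Output-feedback versions appear in [2], [3].

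The controller of [1] also gives fixed-time input-to-state stability (ISS) with respect to additive disturbances. Errors in the model are treated differently: they must be small, and the guaranteed convergence becomes exponential. Unknown fast-varying delays are covered only for the single integrator. This leaves open whether a system can be stopped exactly when neither its model nor its delays are known.

We show that strict-feedforward systems can, under the Lipschitz and controllability assumptions of Section II.

1. One bounded controller stabilizes all such systems in finite time when there are no disturbances. No growth condition or control direction is needed (Theorem 1).
2. With known global constants, a periodic controller gives fixed-time ISS with a linear gain (Theorem 2). This class contains the nominal continuous-time systems of [1], and the uncertainty need not be small.
3. For small triangular uncertainty around a linear plant with at least two levels and no redundant inputs, the settling time of Theorem 2 is asymptotically optimal for large delays (Theorem 3).
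4. For unstructured uncertainty in dimension at least two, no deterministic causal controller can improve the exponential convergence of [1] to finite-time convergence (Theorem 4).

To our knowledge, exact convergence has not been obtained before for this class with both unknown nonlinearities and a delay in the loop.

The mechanism can be seen on $\dot x_1=\varphi(x_2,u)$, $\dot x_2=u$, with $\varphi(0,0)=0$. Start from $x_2=0$ and apply $u=1,0,-1$ for times $v,s,v$. The system comes to rest again, and $x_1$ has changed by
$$\int_0^v[\varphi(r,1)+\varphi(r,-1)]\,dr+s\,\varphi(v,0).$$
Whatever $\varphi$ is, this is affine in $s$. The two coefficients can be measured at rest, where a delay causes no error.

Steering a known system level by level with closed loops is classical [14]. Planning with maneuvers and coasting times is developed in [15], and repeated steering as a robust feedback in [16]. Here the maneuvers are built recursively from delayed measurements, without a model. Limits imposed on causal controllers by uncertain measurement times were studied in [17], for known linear plants with one common clock offset.

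**Notation.** $|\cdot|$ is the maximum norm or its induced matrix norm, and $|\cdot|_J$ is the supremum over an interval $J$. $\mathbb B$ is the closed unit ball of the relevant dimension, and $\operatorname{co}$ is the convex hull. Subscripts on $x$ and $y$ denote blocks, and superscripts denote scalar components.

## II. Finite- and Fixed-Time Control

Let $x=(x_1,\dots,x_q)\in\mathbb R^n$, where $x_i\in\mathbb R^{n_i}$ is called level $i$. Put $x_{q+1}=u\in\mathbb R^m$, $n_{q+1}=m$ and $z_i=(x_{i+1},\dots,x_{q+1})$. Consider
$$
\begin{aligned}
\dot x_i(t)&=f_i\big((z_i)_t\big)+w_{1i}(t), && i=1,\dots,q,\\
y^a(t)&=x^a(t-\tau_a(t))+w_2^a(t), && a=1,\dots,n,
\end{aligned}\tag{1}
$$
where $(z)_t(s)=z(t+s)$ for $s\in[-\theta,0]$.

The functionals $f_i$ are unknown and act on bounded piecewise continuous histories. They may therefore contain discrete and distributed state and input delays up to $\theta>0$. We assume that $t\mapsto f_i((z)_t)$ is measurable for piecewise continuous $z$. The delays $\tau_a(t)\in[0,\tau_M]$ are unknown and piecewise continuous, with no constraint on their rates. The disturbance $w=(w_1,w_2)$ is piecewise continuous and locally bounded.

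The initial data $\phi$ consist of a continuous state history and a piecewise continuous input history, and $|\phi|$ is their supremum norm. A *causal controller* is a deterministic map from $y$ to a locally bounded measurable $u$ such that $y$ on $[0,t)$ determines $u$ on $[0,t)$.

**Definition 1.** The closed loop with $w=0$ is *globally finite-time stable* if it has two properties. First, $\sup_{t\ge0}(|x(t)|+|u(t)|)\to0$ as $|\phi|\to0$, uniformly in the delays. Second, every solution satisfies $x(t)=0$ and $u(t)=0$ for all large $t$.

**Definition 2** (as in [1]). The closed loop is *fixed-time ISS* if there are $T_1\ge T_2\ge0$ and a class-$\mathcal K$ function $\alpha$ such that every solution satisfies $|x(t)|\le\alpha(|w|_{[t-T_2,t]})$ for $t\ge T_1$.

### A. Unknown Nonlinearities: Nominal Case

Let $g_i(v)$ be the value of $f_i$ on the constant history $(v,0,\dots,0)$.

**Assumption 1.** Each $f_i$ vanishes at zero and is Lipschitz on bounded sets in the supremum norm. There are $\ell,\rho_0>0$, not necessarily known, such that
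$$\operatorname{co}g_i(\rho\mathbb B)\supseteq\ell\rho\mathbb B,\qquad 0<\rho\le\rho_0,\quad i=1,\dots,q.\tag{2}$$

Comparing support functions gives a rule that we use several times. For a compact convex set $Q$ and $a\ge b\ge0$,
$$Q+b\mathbb B\supseteq a\mathbb B\quad\Longrightarrow\quad Q\supseteq(a-b)\mathbb B.\tag{3}$$

**Remark 1.** By (3), condition (2) holds if each $g_i$ has a surjective derivative at zero. For a $C^1$ delay-free system with $n_i=m=1$, this is controllability of the linearization.

Every controllable pair $(A,B)$ with $A$ nilpotent of index $q$ is covered. In a Jordan basis, put the last variables of all chains in $x_q$, the preceding ones in $x_{q-1}$, and so on. Then $g_i$ is a coordinate projection for $i<q$, and $g_q$ is onto by the Hautus test. A delay common to all sensors, as in [1], is unaffected by this change of basis.

A *word* is a piecewise constant input on a finite interval. Juxtaposition means concatenation, from left to right, and $W(s)$ is the zero word of length $s$.

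Level $i$ is *at rest* at time $t$ if $z_i=0$ on $[t-\theta,t)$. If $w=0$, a zero input then keeps it at rest and keeps $x_i$ constant. Fix $h>0$ with $h\ge\tau_M$. A *reading* consists of applying $W(h)$ and then sampling $y$. For $w=0$, a reading that starts with level $i$ at rest returns $x_i$ exactly.

Given words $S_{i+1}(d)$, $d\in\mathbb R^{n_{i+1}}$, define the *excursion*
$$E_i(v,s)=\big[S_{i+1}(v)W(\theta)\big]\;\big[W(s)\big]\;\big[S_{i+1}(-v)W(\theta)\big],\qquad s\ge0.\tag{4}$$
For $i=q$, the three pieces are instead $u=v$ for time $\theta$, then $u=v$ for time $s$, and then $W(\theta)$. We call $S_i(d)$ an *exact shift* if, for $w=0$, it takes level $i$ from rest to rest and adds $d$ to $x_i$.

**Lemma 1.** Let $w=0$, and let $i=q$ or let $S_{i+1}(\pm v)$ be exact shifts. Then $E_i(v,s)$ takes level $i$ from rest to rest and adds $c_i(v)+s\,g_i(v)$ to $x_i$. The vector $c_i(v)$ does not depend on $s$, on the starting time, or on $x_1,\dots,x_i$.

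**Proof.** The equations for $x_{i+1},\dots,x_q$ form a closed time-invariant subsystem, and $z_i$ determines $\dot x_i$. The first piece takes the history of $z_i$ from zero to the constant $(v,0,\dots,0)$. The second piece preserves this history and adds $s\,g_i(v)$ to $x_i$. The third piece takes the history back to zero. The first and third pieces always start from the same histories and use the same inputs, so their contributions are fixed vectors. ∎

The next lemma bounds the state by a single sample. Put $t_*=(q+1)\theta$.

**Lemma 2.** Suppose that $u=0$ on $[0,t_*+h)$ and that, on $[0,t_*+h]$, we have $|w|\le\nu$ and $|f_i((z_i)_t)|\le L|z_i|_{[t-\theta,t]}$. Let $y_0=y(t_*+h)$. Then
$$|x|_{[t_*-\theta,\,t_*+h]}\le K_0\big(|y_0|+(1+h+q\theta)\nu\big),\qquad K_0=q\big(1+L(h+q\theta)\big)^{q-1}.$$

**Proof.** Let $X_i$ be the supremum of $|(x_i,\dots,x_q)|$ on $[t_*-i\theta,t_*+h]$, and let $X_{q+1}=0$. On this interval $|\dot x_i|\le LX_{i+1}+\nu$ almost everywhere. Each component of $x_i$ has modulus at most $|y_0|+\nu$ at some point of the interval. Hence
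$$X_i\le|y_0|+(1+h+q\theta)\nu+\big(1+L(h+q\theta)\big)X_{i+1}.$$
Iterating gives the bound. ∎

Fix $\bar u>0$ and, for each $i$, a dense sequence $v_{i1},v_{i2},\dots$ in the unit ball of $\mathbb R^{n_{i+1}}$.

**Controller I** repeats the following cycle. It applies $W(t_*)$ and takes a reading $y_0$. If $y_0=0$, the cycle ends. Otherwise it sets $\rho=\min\{|y_0|,\bar u\}$ and performs these steps for $i=q,\dots,1$.

1. For $j=1,2,\dots$, apply $E_i(\rho v_{ij},0)$ and $E_i(\rho v_{ij},1)$, with readings before and after each. Denote the two measured increments of $x_i$ by $\hat c_j$ and $\hat c_j+\hat g_j$. Stop at the first $M$ for which $\operatorname{co}\{\hat g_1,\dots,\hat g_M\}\supseteq(\rho/M)\mathbb B$.

2. By this inclusion, for every $d\in\mathbb R^{n_i}$ there are $s_1,\dots,s_M\ge0$ with
$$\sum_j s_j\hat g_j=d-\sum_j\hat c_j,\qquad \sum_j s_j\le\frac M\rho\Big|d-\sum_j\hat c_j\Big|.\tag{5}$$
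Take the solution of least Euclidean norm and define
$$S_i(d)=E_i(\rho v_{i1},s_1)\cdots E_i(\rho v_{iM},s_M).$$

3. Apply $S_i(-\eta)W(\theta)$, where $\eta$ is the last reading of $x_i$.

**Theorem 1.** Controller I depends only on the dimensions, $h$, $\theta$ and $\bar u$, and it satisfies $|u|\le\bar u$. It makes every system (1) that satisfies Assumption 1, with $w=0$, globally finite-time stable.

**Proof.** If $y_0=0$, apply Lemma 2 with a Lipschitz constant on a ball that contains the solution so far. The state is already zero, and it stays zero.

Let $y_0\ne0$. Suppose that stage $i$ starts with level $i$ at rest and that, if $i<q$, all $S_{i+1}(d)$ are exact shifts. This holds for $i=q$. By Lemma 1, the readings give $\hat c_j=c_i(\rho v_{ij})$ and $\hat g_j=g_i(\rho v_{ij})$.

Let $L$ be a Lipschitz constant of the $f_i$ on histories bounded by $\bar u$. Inclusion (2) holds for all $\rho\le\bar u$ with $\ell'=\ell\min\{1,\rho_0/\bar u\}$ in place of $\ell$. Once $v_{i1},\dots,v_{iM}$ form an $\ell'/(2L)$-net of $\mathbb B$, rule (3) gives $\operatorname{co}\{\hat g_j\}\supseteq(\ell'\rho/2)\mathbb B$. Step 1 therefore ends with $M\le M^*$, where $M^*$ does not depend on $\rho$.

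By Lemma 1 and (5), every $S_i(d)$ is an exact shift. Step 3 then makes $x_i$ zero and leaves level $i-1$ at rest. After stage 1, the state and input histories are zero. All later cycles read $y_0=0$, which proves finite-time convergence.

For stability, first clip all arguments of the $f_i$ to $[-\bar u,\bar u]$. The clipped plant is globally $L$-Lipschitz and has the same $g_i$ on $\bar u\mathbb B$. Let $K$ denote constants independent of $\phi$ and of the measurement delays.

We have $|x|_{[0,t_*+h]}\le K|\phi|$, so $\rho=|y_0|\le K|\phi|$ for small $|\phi|$. By Lemma 2 and $|u|\le\rho$, the state is at most $K\rho$ on any interval of bounded length that starts at $t_*$.

Suppose that stage $i$ starts by time $K$ and that, if $i<q$, the words $S_{i+1}(d)$ with $|d|\le\rho$ have length at most $K$. Then Step 1 ends by time $K$, so $|\hat c_j|,|\eta|\le K\rho$. By (5), the word $S_i(-\eta)$ and all $S_i(d)$ with $|d|\le\rho$ have length at most $K$. By induction the cycle has bounded length, and $|x(t)|+|u(t)|\le K|\phi|$ for all $t\ge0$. For small $|\phi|$ the clipping is never active, so the bound holds for the original plant. ∎

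**Remark 2.** Finite-time convergence does not require knowledge of the delay bounds. Run the $k$th cycle with both design values $h$ and $\theta$ equal to $k$, and abandon it if Step 1 has not stopped by $M=k$. Every cycle has finite length. Once $k$ exceeds $M^*$ and the true delay bounds, the convergence proof applies. We do not claim Lyapunov stability for this variant.

### B. Unknown Nonlinearities: Perturbed Case

We now admit disturbances and ask for a settling time that is independent of the initial data and of the plant.

**Assumption 2.** Each $f_i$ vanishes at zero and is globally Lipschitz with a known constant $L$. A number $\ell\in(0,L]$ and points $v_{i1},\dots,v_{iM_i}\in\mathbb B$ are known such that
$$\operatorname{co}\{g_i(\rho v_{ij}):1\le j\le M_i\}\supseteq\ell\rho\mathbb B\qquad\text{for all }\rho>0.\tag{6}$$

**Remark 3.** The ratio $L/\ell$ may be arbitrarily large. If (2) holds for all $\rho>0$, then by (3) any $\ell/(2L)$-net of $\mathbb B$ satisfies (6) with $\ell/2$. Thus the points require no further knowledge of the plant. For $n_i=m=1$, the two points $\pm1$ suffice whenever $g_i$ or $-g_i$ lies in the sector $[\ell,L]$.

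Put $\kappa=5L/\ell$, $\mu_i=2^{i-q-1}$, $D_{q+1}=0$ and $\rho_{q+1}=R$, where $R$ is set once per cycle. For $i=q,\dots,1$, define
$$
\begin{gathered}
\sigma_i=M_i\kappa^q(D_{i+1}+\theta),\qquad G_i=\sigma_i+2M_i(D_{i+1}+\theta),\\
p_i=\lceil h^{\mu_i}\rceil,\qquad D_i=p_iG_i,\qquad \rho_i=\tfrac12\,\ell\,p_i\sigma_i\rho_{i+1}.
\end{gathered}\tag{7}
$$
For $\lambda$ in the simplex $\{\lambda_j\ge0,\ \sum_j\lambda_j=1\}$, define the *tour*
$$\Gamma_i(\lambda)=E_i(\rho_{i+1}v_{i1},\lambda_1\sigma_i)\cdots E_i(\rho_{i+1}v_{iM_i},\lambda_{M_i}\sigma_i).$$

**Controller II** repeats the following cycle. It applies $W(t_*)$ and then performs these steps for $i=q,\dots,1$.

1. Take a reading $\eta_0$ of $x_i$. If $i=q$, use the full sample $y_0$ to set $R=K_0|y_0|$.

2. For $j=1,\dots,M_i$, apply the tour with $\lambda_j=1$ and take a reading $\eta_j$ of $x_i$. Put $b_j=\eta_j-\eta_{j-1}$.

3. For $d\in\mathbb R^{n_i}$, let $\lambda(d)$ minimize $|d-p_i\sum_j\lambda_jb_j|$ over the simplex, with ties broken by least Euclidean norm. Define $S_i(d)$ as $p_i$ repetitions of $\Gamma_i(\lambda(d))$.

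4. Apply $S_i(-\eta_{M_i})W(\theta)$.

Every tour $\Gamma_i$ has length $G_i$, and every $S_i(d)$ has length $D_i$. The controller therefore uses $N=\sum_i(M_i+1)$ samples per cycle, satisfies $|u|\le R$, and has the fixed period
$$T=Nh+(2q+1)\theta+\sum_{i=1}^q(M_iG_i+D_i).$$

**Theorem 2.** Under Assumption 2, there are $h_0$ and $K$, depending only on $q,M_i,L,\ell,\theta$, with the following property. For every $h\ge\max\{\tau_M,h_0\}$,
$$T\le Nh+Kh^{1-2^{-q}},\tag{8}$$
and all solutions of (1) under Controller II satisfy
$$
\begin{aligned}
|x(t)|+|u(t)|&\le\gamma\,(|\phi|+|w|_{[0,t]}), && 0\le t\le T,\\
|x(t)|+|u(t)|&\le\gamma\,|w|_{[\max\{0,\,t-2T\},\,t]}, && t\ge T.
\end{aligned}\tag{9}
$$
The gain $\gamma$ depends only on the same data and on $h$. In particular, the closed loop is fixed-time ISS. If $w=0$, then $x(t)=0$ and $u(t)=0$ for all $t\ge T$.

The proof is given in Appendix A1.

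**Remark 4.** An additional unstructured perturbation bounded by $f_0|x|$ can be absorbed into $w_1$. For $t\ge2T$, estimate (9) then gives
$$|x(t)|\le\gamma f_0|x|_{[t-2T,t]}+\gamma|w|_{[t-2T,t]}.$$
For $\gamma f_0<1$, this is the type of inequality from which [1] derives almost fixed-time ISS. The smallness restriction now concerns only the part of the uncertainty that does not fit (1).

## III. Fundamental Limitations

Throughout this section $w=0$, and the plants have no internal delays.

### A. The Optimal Settling Time

Let $\mathcal X_i$ be the Banach space of $\mathbb R^{n_i}$-valued $C^1$ functions of $z_i$ that vanish at zero and have bounded derivative, with norm $\|f\|=\sup|f'|$. Fix linear maps $f_i^0\in\mathcal X_i$ whose associated maps $g_i^0$ are onto. Let $\mathcal F_\varepsilon$ be the family of plants
$$\dot x_i(t)=f_i(z_i(t)),\qquad \|f_i-f_i^0\|<\varepsilon,$$
measured as in (1).

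Let $T^*(\tau_M)$ be the infimum of the times $T$ for which some causal controller gives $x(t)=0$ for all $t\ge T$. This must hold for all plants in $\mathcal F_\varepsilon$, all initial data, and all sensor delays bounded by $\tau_M$.

**Theorem 3.** Let $q\ge2$ and $m=n_q$. For all $\varepsilon>0$ and $\tau_M>0$,
$$T^*(\tau_M)\ge(n+2q)\tau_M.$$
If $\varepsilon$ is sufficiently small, then
$$T^*(\tau_M)=(n+2q)\tau_M+O\big(\tau_M^{1-2^{-q}}\big)\qquad\text{as }\tau_M\to\infty,$$
and Controller II attains this asymptotic value.

The proof is given in Appendix A2. It shows that level $i$ needs $n_i+2$ exact readings, and that each costs a full delay interval. For a single-input chain with $n\ge2$, the optimal time is therefore asymptotically $3n\tau_M$.

### B. The Role of the Triangular Structure

With separately delayed sensors, the structure of (1) is necessary even for a known linear plant.

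**Proposition 1.** Let $\dot x=Ax+Bu$ be measured as in (1), with $\tau_M>0$. Suppose that some causal controller gives $x(T)=0$, for a fixed $T$, for all initial data and delays. Then a permutation of the coordinates makes $A$ strictly upper triangular.

The proof is at the end of Appendix A2. For an unknown plant, an obstruction appears already with a known constant delay.

**Theorem 4.** Let $A,B$ be arbitrary, let $n\ge2$, and let $\Pi x\in\mathbb R^2$ consist of two distinct components of $x$. Consider
$$\dot x=Ax+Bu+\Pi^{\mathrm T}\psi(\Pi x),\qquad y(t)=x(t-\tau),\tag{10}$$
with a known constant $\tau>0$. For every causal controller and every $\varepsilon>0$, there are initial data with $|\phi|\le\varepsilon$ and a $C^\infty$ map $\psi$ with $\psi(0)=0$ and $|\psi'|\le\varepsilon$ such that $x(t)\ne0$ for arbitrarily large $t$.

The proof is given in Appendix A3.

## IV. Example

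Consider the following uncertain version of the triple integrator:
$$
\begin{aligned}
\dot x_1(t)&=a_1(x_2(t-\theta_1))+\psi_1(x_3(t-\theta_2),u(t)),\\
\dot x_2(t)&=a_2(x_3(t-\theta_3))+\psi_2(u(t-\theta_4)),\\
\dot x_3(t)&=\int_{[0,\theta]}a_3(u(t-s))\,d\omega(s).
\end{aligned}
$$
The functions $a_i$ and $\psi_i$ are unknown and vanish at zero. The delays $\theta_k\le\theta$ and the probability measure $\omega$ are also unknown. Here $g_i=a_i$.

If the functions are locally Lipschitz and $a_i'(0)\ne0$, Controller I stops the system in finite time with any prescribed bound on the input.

Suppose instead that all the functions are $L/2$-Lipschitz and that each $a_i$, or its negative, lies in the sector $[\ell,L/2]$. For large $\tau_M$, Controller II then stops the system by time $9\tau_M+O(\tau_M^{7/8})$, using nine samples. The leading term equals the bound $9\tau_M$ that [1] obtains for the exactly known triple integrator with one constant delay.

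## V. Conclusion

Under the stated Lipschitz and controllability conditions, a time-invariant strict-feedforward system can be stopped exactly without knowing its nonlinearities or its delays. With known global constants, the closed loop is also fixed-time ISS. In the setting of Theorem 3, its settling time is asymptotically optimal.

The design measures every state component and does not cover time-varying delays inside the plant or at its input. The threshold $h_0$, the gain $\gamma$ and the number of input switches can be large, and we have not tried to reduce them.

## Appendix

### A1: The Proof of Theorem 2

Consider one cycle, shifted to $[0,T]$, with an arbitrary initial history. Put $\nu=|w|_{[0,T]}$. Let $t_i$ be the start of stage $i$, so that $t_q=t_*$. Put $t_0=T$ and $z_0=(x,u)$.

Constants $K$ depend only on $q,M_i,L,\ell,\theta$, while constants $C$ may also depend on $h$. We write $a\asymp b$ if $b/K\le a\le Kb$, and $a\approx b$ if $|a-b|\le C\nu$. The constant $C$ may grow at each step of the argument. This is harmless, because the number of steps is bounded in terms of the design data.

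Since $\mu_{i+1}=2\mu_i$ and $\mu_{q+1}=1$, induction in (7) gives, for $h\ge1$,
$$G_i\asymp h^{1-\mu_{i+1}},\qquad D_i\asymp h^{1-\mu_i},\qquad \rho_i\asymp Rh^{q-i+\mu_i}.\tag{11}$$
The last relation also holds for $i=q+1$. This proves (8), and it gives $T\le Kh$. Choose $h_0\ge1$ so large that $\rho_{i+1}\le\rho_i$. Note also that $G_i\le2\sigma_i$.

We use the following consequence of the Lipschitz condition, obtained by successive integration. Take two solutions with the same input and input history, and with disturbances bounded by $\nu$. If their initial histories of $z_i$ differ by at most $C\nu$, then over a time at most $T$ so do their trajectories of $z_i$ and their increments of $x_i$. We call this *continuous dependence*.

Level $i$ is *nearly at rest* at time $t$ if $u=0$ and $z_i\approx0$ on $[t-\theta,t)$. A zero input preserves this property and changes $x_i$ by at most $C\nu$. A reading then returns $x_i$ up to $C\nu$.

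We prove three statements by downward induction on $i$. In the first two, the words are those computed in the present cycle, but they may be applied to any solution with $|w_1|\le\nu$.

**(A$_i$)** Every tour $\Gamma_i(\lambda)$ takes level $i$ from near rest to near rest, and it keeps $|z_i|\le\kappa^{q-i}\rho_{i+1}+C\nu$. Up to $C\nu$, it adds
$$c_i+\sigma_i\sum_j\lambda_j\,g_i(\rho_{i+1}v_{ij})\tag{12}$$
to $x_i$. Here $c_i$ is independent of $\lambda$ and of the solution, and $|c_i|\le\ell\sigma_i\rho_{i+1}/2+C\nu$.

**(B$_i$)** If $|d|\le\rho_i+C\nu$, then $S_i(d)$ takes level $i$ from near rest to near rest and adds $d$ to $x_i$, up to $C\nu$.

**(C$_i$)** In the closed loop, level $i$ is nearly at rest at $t_i$, and
$$I_i:=\int_{t_q}^{t_i}|z_i|_{[s-\theta,s]}\,ds\le KRh^{q-i}+C\nu.$$

*Start of the induction.* Statement (C$_q$) is immediate. Statement (A$_q$) follows from Lemma 1, since $|u|\le R$ and
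$$|c_q|\le2M_q\theta LR=2L\kappa^{-q}\sigma_qR\le\ell\sigma_qR/2.$$

*Proof of (B$_i$) from (A$_i$) and (C$_i$).* The readings of stage $i$ give $b_j\approx c_i+\sigma_ig_i(\rho_{i+1}v_{ij})$. Hence $p_i$ repetitions of $\Gamma_i(\lambda)$ add $p_i\sum_j\lambda_jb_j$ to $x_i$, up to $C\nu$.

By (6), as $\lambda$ varies, $p_i$ times (12) covers the ball $p_ic_i+2\rho_i\mathbb B$. Since $|p_ic_i|\le\rho_i+C\nu$, the vector $d$ is within $C\nu$ of this ball. The minimum in Step 3 is therefore at most $C\nu$, which proves (B$_i$).

*Proof of (A$_{i-1}$) for $i\ge2$.* Consider an excursion $E_{i-1}(v,s)$ with $v=\rho_iv_{i-1,j}$, started with level $i-1$ nearly at rest. By (B$_i$), the history of $z_{i-1}$ is within $C\nu$ of $(v,0,\dots,0)$ after the first piece and throughout the second. It is within $C\nu$ of zero after the third.

Let $c^+(v)$ and $c^-(v)$ be the disturbance-free increments of $x_{i-1}$ produced by the first and third pieces from the exact histories $0$ and $(v,0,\dots,0)$, respectively. By continuous dependence, the excursion adds
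$$c^+(v)+s\,g_{i-1}(v)+c^-(v)$$
up to $C\nu$. Summing over the tour gives (12), with $c_{i-1}$ equal to the sum of the vectors $c^\pm(v)$.

While $S_i(\pm v)$ is applied, (A$_i$) shows that $x_i$ moves by at most
$$LD_i\kappa^{q-i}\rho_{i+1}+C\nu\le\frac{4L}{\ell}\kappa^{q-i}\rho_i+C\nu.\tag{13}$$
Since $|v|\le\rho_i$, $\rho_{i+1}\le\rho_i$ and $\ell\le L$, we obtain $|z_{i-1}|\le\kappa^{q-i+1}\rho_i+C\nu$ throughout the tour. Consequently,
$$|c_{i-1}|\le2M_{i-1}(D_i+\theta)L\kappa^{q-i+1}\rho_i+C\nu=2L\kappa^{1-i}\sigma_{i-1}\rho_i+C\nu.$$
As $2L/\kappa<\ell/2$, this proves (A$_{i-1}$).

*Proof of (C$_{i-1}$).* By Lemma 2 and (C$_i$), we have $|x_i|\le R+LI_i+C\nu$ on $[t_q-\theta,t_i]$. Steps 1 and 2 of stage $i$ move $x_i$ by at most $KG_i\rho_{i+1}+C\nu$. By (11), therefore,
$$|x_i|\le KRh^{q-i}+C\nu\tag{14}$$
from $t_q-\theta$ until Step 4 of stage $i$ begins.

Since $\rho_i\asymp Rh^{q-i+\mu_i}$ with $\mu_i>0$, we can enlarge $h_0$ so that (14) gives $|\eta_{M_i}|\le\rho_i+C\nu$. By (B$_i$), Step 4 makes $x_i\approx0$ and leaves level $i-1$ nearly at rest.

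By (13) and (14), we have $|x_i|\le K\rho_i+C\nu$ during Step 4, which lasts $D_i+\theta$. Using (11) again,
$$I_{i-1}\le I_i+KT\rho_{i+1}+KTRh^{q-i}+K(D_i+\theta)\rho_i+C\nu\le KRh^{q-i+1}+C\nu.$$
This completes the induction.

*Conclusion.* By (C$_0$), every cycle ends with $u=0$ and $|x|\le C\nu$ on its last $\theta$ time units, whatever its initial history.

Within a cycle, the input is zero until $y_0$ is sampled and is bounded by $K_0|y_0|$ afterwards. Hence $|x(t)|+|u(t)|$ is at most $C$ times the sum of two terms: the norm of the history of length $\theta$ at the start of the cycle, and the supremum of $|w|$ from that start to $t$. For the first cycle, this is the first estimate in (9). For a later cycle, combine it with (C$_0$) for the preceding cycle to obtain the second estimate. ∎

### A2: The Proofs of Theorem 3 and Proposition 1

**Upper bound.** Since $g_i^0$ is onto, there are $n_i+1$ points $v_{ij}\in\mathbb B$ and a number $\ell>0$ with $\operatorname{co}\{g_i^0(v_{ij})\}\supseteq2\ell\mathbb B$. For $\varepsilon\le\ell$, rule (3) gives (6) for every plant in $\mathcal F_\varepsilon$. Theorem 2 then applies with $N=\sum_i(n_i+2)=n+2q$ and $h=\tau_M\ge h_0$.

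**Lower bound.** Since $m=n_q$, we may decrease $\varepsilon$ so that $f_q(u)\ne0$ whenever $u\ne0$. Fix a causal controller and a time $0<T<(n+2q)\tau_M$. Choose $\delta>0$ with $T<(n+2q)(\tau_M-\delta)$. We construct a solution with $x(T)\ne0$.

*Step 1: hiding a component.* Put $t_k=k\delta$ and $J_k=[t_{k+1}-\tau_M,t_k]$. With an admissible delay, a sensor can output on $[t_k,t_{k+1})$ any constant value that its component takes on $J_k$. We use the initial functions $x^a(s)=x^a(0)+s$ for $s\le0$. A component can then be constant on $J_k$ only if $J_k\subset[0,\infty)$.

The parameters are $\pi=(\pi_1,\dots,\pi_q)$, where $\pi_i=(x_i(0),f_i)$. We choose the outputs step by step and keep a nonempty set $\Omega$ of parameters compatible with them. At step $k$, all members of $\Omega$ have received the same input on $[0,t_k)$. For this input, the trajectory depends continuously on $\pi$.

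Suppose that $x^a$ is nonconstant on $J_k$ for some $\pi\in\Omega$. Output a value strictly between its minimum and maximum. This value is attained on $J_k$ for all nearby parameters, so we only have to shrink $\Omega$ to a relatively open subset. We call this *hiding* $x^a$.

At each step we hide components as long as possible. Every remaining component is then constant on $J_k$ for all $\pi\in\Omega$. We call such a component *exposed*.

*Step 2: the form of $\Omega$.* Apart from one exception treated in Step 5, we maintain $\Omega=\Omega_1\times\dots\times\Omega_q$ with one *active* level $i$. The set $\Omega_j$ is open for $j<i$ and is a single point for $j>i$. Thus $z_i$ is common to all of $\Omega$.

For $\xi\in\mathbb R$ and a scalar $C^1$ function $\varphi$ with bounded derivative and $\varphi(0)=0$, define
$$\Lambda_t(\xi,\varphi)=\xi+\int_0^t\varphi(z_i(s))\,ds.$$
Componentwise, $x_i(t)=\Lambda_t\pi_i$. Testing with a function $\varphi$ that is positive away from zero shows that
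$$\Lambda_s=\Lambda_{s'}\iff z_i=0\text{ a.e. between }s\text{ and }s'.\tag{15}$$

The set $\Omega_i$ is relatively open in an affine space
$$H=\{\pi_i:\ x_i(s_l)=\eta_l,\ l=1,\dots,r\},\qquad 0\le r\le n_i+1,$$
where $\Lambda_{s_1},\dots,\Lambda_{s_r}$ are linearly independent. We call the pairs $(s_l,\eta_l)$ *disclosures*. Their values obey two rules.

- The first $\min\{r,n_i\}$ values are linearly independent.
- If $r=n_i+1$, then $\eta_r=-\sum_{l\le n_i}\alpha_l\eta_l$, where $1,\alpha_1,\dots,\alpha_{n_i}$ are rationally independent.

At each disclosure these rules allow a dense set of values. Initially $i=q$ and $r=0$. Hiding preserves this form, because we can always shrink to a product neighborhood.

Call a time $t$ *known* if $\Lambda_t=\sum_l\lambda_l\Lambda_{s_l}$ for some $\lambda$. In that case $\sum_l\lambda_l=1$, and $x_i(t)=\sum_l\lambda_l\eta_l$ on $H$. If $t$ is not known, then $\pi_i\mapsto x_i(t)$ maps $H$ affinely onto $\mathbb R^{n_i}$, so its values on $\Omega_i$ form an open set.

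*Step 3: the active level cannot be stopped.* We claim the following.

> If $x_i(t)=0$ for all $\pi\in\Omega$, then $i=q$ and $r=n_q+1$. Moreover, $\Lambda_t$ is the same for all such $t$.

Such a time is known, with $\sum_l\lambda_l\eta_l=0$ and $\sum_l\lambda_l=1$. The two rules force $r=n_i+1$ and make $\lambda$ proportional to $(\alpha_1,\dots,\alpha_{n_i},1)$. Hence $\lambda$ is unique, and its entries are rationally independent.

It remains to exclude $i<q$. Let $\zeta$ be a component of $x_q$, with $\dot\zeta=\beta(u)$. By uniform approximation on compact sets, the identity $\Lambda_t=\sum_l\lambda_l\Lambda_{s_l}$ extends to all continuous $\varphi$ with $\varphi(0)=0$. Apply it to $\varphi=\chi(\zeta)|\beta(u)|$, where $\chi$ is continuous.

Let $\mathcal N_t(b)$ be the number of $s\in[0,t]$ with $\zeta(s)=b$. For a Lipschitz function $\zeta$, the area formula [18] states that $\mathcal N_t$ is integrable and that
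$$\int_0^t\chi(\zeta(s))\,|\dot\zeta(s)|\,ds=\int_{\mathbb R}\chi(b)\,\mathcal N_t(b)\,db.$$
It follows that
$$\sum_l\lambda_l\big(\mathcal N_{s_l}(b)-\mathcal N_t(b)\big)=0\qquad\text{for a.e. }b.$$
The differences are integers, so rational independence makes all of them zero. In particular $\mathcal N_{s_1}=\mathcal N_{s_2}$ a.e., and hence $\dot\zeta=0$ a.e. on $[s_1,s_2]$.

This holds for every component of $x_q$, so $u=0$ a.e. on $[s_1,s_2]$. Steps 4 and 5 show that $x_{i+1},\dots,x_q$ vanish at the first disclosure time $s_1$ of level $i$. Therefore $z_i=0$ a.e. on $[s_1,s_2]$. By (15), $\Lambda_{s_1}=\Lambda_{s_2}$, which contradicts linear independence. The claim is proved.

*Step 4: exposed components of levels $j\ge i$.* Levels $j>i$ have the same trajectory for all $\pi\in\Omega$, so their values can be output without changing $\Omega$.

Suppose that a component of level $i$ is exposed. For $s,s'\in J_k$, the functional $\Lambda_{s'}-\Lambda_s$ then vanishes on the common kernel of the $\Lambda_{s_l}$. Thus
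$$\Lambda_{s'}-\Lambda_s\in\operatorname{span}\{\Lambda_{s_1},\dots,\Lambda_{s_r}\},\qquad s,s'\in J_k.\tag{16}$$
If $r\le1$, evaluation at $(\xi,\varphi)=(1,0)$ shows that this difference is zero. In that case $z_i=0$ a.e. on $J_k$.

If $t_k$ is known, output the common values of the exposed components. Otherwise make a new disclosure. Choose a nonzero value $\eta_{r+1}$ of $x_i(t_k)$ that is attained on $\Omega_i$ and obeys the rules, set $s_{r+1}=t_k$, and restrict $\Omega_i$ accordingly. If this is disclosure number $n_i+2$ of the level, shrink $\Omega_i$ to a point and make level $i-1$ active.

*Step 5: exposed components of levels $j<i$.* The function $f_j$ ranges over an open set, independently of the other parameters. Exposure therefore forces $z_j=0$ a.e. on $J_k$ for all $\pi\in\Omega$. By Step 3, this requires $i=q$ and $r=n_q+1$.

Consider the first step at which this happens, and put $s^*=t_k$. Since $x_{q-1}(0)$ is still free, $x_{q-1}(s^*)$ is not identically zero on $\Omega$. Hence $j=q-1$.

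Replace the parameter $x_{q-1}(0)$ by $x_{q-1}(s^*)$. This is a homeomorphism that fixes all other parameters, so we can shrink $\Omega$ to a product in the new coordinates. Now disclose a value $x_{q-1}(s^*)=\eta^*\ne0$. Level $q$ remains active, and $f_{q-1}$ still ranges over an open set.

While level $q$ is active, suppose that $x_q(t)=0$ on all of $\Omega$ at some $t\ge s^*$. Step 3 gives $\Lambda_t=\Lambda_{s^*}$. By (15), $u=0$ a.e. on $[s^*,t]$, and so
$$x_{q-1}(t)=\eta^*\ne0.\tag{17}$$
Thus a further exposure of level $q-1$ needs no disclosure, and no level $j<q-1$ can be exposed.

Once level $q$ has received its last disclosure, return to the original coordinates. Level $q-1$ then becomes active in the form of Step 2, with $r=1$ and $(s_1,\eta_1)=(s^*,\eta^*)$.

*Step 6: counting.* At most one disclosure is made per step. We show that the window $J_k$ of a disclosure does not contain the preceding disclosure time $s$. There are two cases.

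- The new disclosure concerns the active level, and $s$ is known for that level. This includes the last disclosure of level $q$ when it follows $s^*$. If $s\in J_k$, then (16) would make $t_k$ known, and no disclosure would be made.

- Otherwise, the new disclosure concerns a level $j$ with at most one earlier disclosure, and the preceding disclosure was a nonzero value of $x_{j+1}(s)$. By Steps 4 and 5, $x_{j+1}=0$ on $J_k$. Hence $s\notin J_k$.

The first window lies in $[0,\infty)$. Disclosure number $l$ therefore occurs no earlier than $l(\tau_M-\delta)$. After all steps with $t_k\le T$, fewer than $n+2q=\sum_i(n_i+2)$ disclosures have been made, so some level $i$ is still active.

By Step 3, either $x_i(T)\ne0$ for some $\pi\in\Omega$, or $i=q$ and $x_q(T)=0$ on all of $\Omega$. In the second case, $x_{q-1}(T)\ne0$ for some $\pi\in\Omega$. This follows from the freedom of $x_{q-1}(0)$ if $s^*$ has not occurred, and from (17) if it has.

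Fix such a $\pi$ together with the delays that produce the chosen outputs, and continue afterwards with constant delays $\tau_M$. This is a closed-loop solution with $x(T)\ne0$. ∎

**Proof of Proposition 1.** Repeatedly delete an index whose row in the remaining principal submatrix of $A$ is zero. If all indices are deleted, reversing the order of deletion gives the required permutation.

Otherwise a principal submatrix $\tilde A$ with no zero row remains. The deleted variables form a closed subsystem. Fix their initial values, let the remaining initial values range over an open set $\Omega$, and proceed as in Step 1.

If a remaining component were exposed, the corresponding row of $\tilde Ae^{\tilde At}$ would vanish on $J_k$, which is impossible. All remaining components can therefore be hidden at every step, and an open set of initial values shares the same input on $[0,T]$. Since $e^{\tilde AT}$ is invertible, at most one of them gives $x(T)=0$. This is a contradiction. ∎

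### A3: The Proof of Theorem 4

We modify $\psi$ repeatedly, each time away from the part of the trajectory that the controller has seen.

Choose $\delta\in(0,\tau/3]$ with $e^{3\delta(|A|+\varepsilon)}-1\le1/20$. Put $t_k=k\delta$ and $\xi=\Pi x$. For a given solution, let $Q_k=\{0\}\cup\xi([0,t_k])$ and $Q_{-1}=\{0\}$. We construct smooth maps $\psi_k$ with $\psi_k(0)=0$ and $|\psi_k'|\le\varepsilon$ whose closed-loop solutions satisfy
$$\xi(t)\notin Q_{k-1}\qquad\text{for a.e. }t\in[t_k,t_{k+1}].\tag{18}$$

Take $\psi_0=0$. Let the initial function vanish on $[-\tau,-\tau/2]$ and be affine on $[-\tau/2,0]$. The input on $[0,\delta]$ then does not depend on $x(0)$. For each $t\le\delta$, the map $x(0)\mapsto\xi(t)$ is affine and onto. By Fubini's theorem, almost every $x(0)$ gives (18) for $k=0$. Fix one with $|x(0)|\le\varepsilon$.

Suppose that (18) holds for $\psi_k$. There is a smooth function $\chi:\mathbb R^2\to[0,1]$, compactly supported outside $Q_{k-1}$, with
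$$\int_{t_k}^{t_{k+1}}\chi(\xi(t))\,dt\ge\delta/2.$$
For small $b\in\mathbb R^2$, let $\xi(t,b)$ correspond to $\psi_k+\chi b$. The solution up to time $t_{k-1}$ does not depend on $b$. Since $3\delta\le\tau$, neither does the input on $[0,t_{k+2})$.

On $[0,t_{k+2}]$, the function $\xi(t,b)$ is therefore Lipschitz in $t$ and has a jointly continuous derivative in $b$. Moreover,
$$\partial_b\xi(t,0)=\int_0^t\Pi\,\Phi(t,r)\,\Pi^{\mathrm T}\chi(\xi(r,0))\,dr,$$
where $\Phi$ is the transition matrix of the variational equation. The integrand vanishes for $r\le t_{k-1}$, and $|\Phi(t,r)-I|\le1/20$ for the remaining $r$.

For $t\in[t_{k+1},t_{k+2}]$ and $s\in[0,t_k]$, put $F(t,s,b)=\xi(t,b)-\xi(s,b)$. Then
$$|\partial_bF(t,s,0)-aI|\le\frac{3\delta}{10},\qquad a=\int_s^t\chi(\xi(r,0))\,dr\ge\frac\delta2.$$
By uniform continuity, there is a closed ball around $b=0$ on which
$$|F(t,s,b)-F(t,s,b')|\ge\frac{\delta}{10}|b-b'|\tag{19}$$
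for all these $t$ and $s$.

Fix $t$. If $F(t,s,b)=F(t,s',b')=0$, then (19) bounds $|b-b'|$ by a constant times $|s-s'|$. The set of $b$ for which $F(t,s,b)=0$ for some $s$ is thus a Lipschitz image of a subset of an interval. It has measure zero in $\mathbb R^2$. Also, (19) with $s=0$ shows that $\xi(t,b)=0$ for at most one $b$.

The set of pairs $(t,b)$ satisfying one of these equations is closed. By Fubini's theorem, $\psi_{k+1}=\psi_k+\chi b$ satisfies (18) at index $k+1$ for almost every small $b$.

At step $k$, use (18) to select $s_k\in[t_k,t_{k+1}]$ with $\xi(s_k,0)\ne0$. Choose an admissible $b$ so small that two further conditions hold:

- $\xi(s_j,b)\ne0$ for all $j\le k$;
- $\chi b$ and its derivatives up to order $k+1$ have norm at most $\varepsilon2^{-k-1}$.

Then $\psi_k$ converges to a $C^\infty$ map $\psi$ with $\psi(0)=0$ and $|\psi'|\le\varepsilon$. Every modification from step $k$ onward vanishes along the trajectory up to $t_{k-1}$. The closed-loop solutions for $\psi$ and $\psi_k$ therefore coincide up to that time. Hence the solution for $\psi$ satisfies $x(s_j)\ne0$ for every $j$, and $s_j\to\infty$. ∎
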